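# Counter-Attacking with Imperfect Data Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Counter-Attack (CA) flags an input when an attack started from it finds a nearby point with another label. That attack must succeed on starting points chosen by an opponent. We determine how its cost depends on what the defender knows about the data.

Suppose that the defender has a data model with score-matching error $\Delta$ and curvature at most $\Lambda$. We give a label-only attack on inputs of dimension $n$ with the following property. For every classifier and all but a fraction $\delta$ of the genuine inputs, it leads from *every* perturbation of Euclidean length at most $\varepsilon$ back to the original class, within distance $(2+\eta)\varepsilon$. For fixed $\eta>0$, its running time is
$$\mathrm{poly}(n/\delta)\cdot\exp\!\big(O(\varepsilon\Delta/\sqrt\delta+\varepsilon^2\Lambda)\big).$$
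Both terms in the exponent are necessary. For arbitrary data observed with Gaussian noise of level $\sigma$ and no data model, the optimal exponent at polynomially small $\delta$ is $\Theta(\varepsilon\sqrt n/\sigma)$.

# 1 Introduction

If $x'$ is an adversarial example for $x$, then $x$ is one for $x'$. Marro's Counter-Attack [14] turns this symmetry into a defense: attack each incoming input, and flag it if the attack succeeds at a short distance. With an exact attack CA misses nothing, but running it is NP-complete. With heuristic attacks, the supporting evidence comes from genuine inputs, whereas an opponent will submit the inputs on which those heuristics fail.

Attacks with a guaranteed approximation factor are proposed in [14] as a remedy. No efficient black-box attack can offer one in general. However, CA needs less. Its attack only has to find a way *back*, to a class that contains a genuine point near the input.

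Knowledge of the genuine distribution should help with this. Yet Asymmetry 2 of [14] warns that errors in such knowledge can be exploited, and Guideline 1 advises against using it. We therefore ask: **how well must a defender know the data in order to undo every attack?**

We show that the answer is governed by the score-matching loss of the defender's data model. The loss is measured on genuine data only. Apart from a curvature bound, nothing is assumed about the model at the points that the attacker chooses. The classifier is arbitrary, the attacker is computationally unbounded, and the data need no independence, convexity or concentration property.

We then prove matching lower bounds. These also give the radius up to which an efficient defender can do without a data model.

# 2 Preliminaries

## 2.1 Background and Related Work

**Counter-Attack.** The results of [14, 15] show that fooling exact CA is $\Sigma_2^P$-complete. They give no detection guarantee when CA uses a polynomial-time heuristic. Practical label-only attacks such as [6] have no such guarantee for arbitrary classifiers either.

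**Computational concentration.** The closest earlier results are those of Etesami, Mahloujifar and Mahmoody [9] and of Beigi, Etesami, Mahmoody and Najafi [5]. Given membership queries to a set of standard Gaussian measure $\pi$, the algorithm of [5] moves most Gaussian samples into the set. It travels a Euclidean distance $O(\sqrt{\ln(1/\pi)})$ and takes time $\mathrm{poly}(n/\pi)$.

There the distribution is known exactly, the starting point is random, and the distance depends on the measure of the target. Here the distribution is general and imperfectly known, the starting point is adversarial, and the distance is proportional to the attack. Up to constants, the concentration result of [5] follows from Theorem 1 and Gaussian concentration, by taking $\Delta=0$, $\Lambda=1$ and $\delta=\pi/2$.

**Noise-based defenses.** Randomized smoothing [8] certifies a modified classifier. Diffusion purification [16] adds noise to an input and then removes it, as our algorithm does. Neither guarantees a point of the original class at a distance comparable to that of the attack.

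**Techniques.** Steering along the logarithmic gradient of a smoothed indicator is the idea behind the Föllmer drift [10, 13]. We add a time-dependent gain and a restoring force. The analysis uses known inequalities for diffusions, stated in Section 4.1.

## 2.2 Formalization

Inputs lie in $\mathbb R^n$, and all norms and balls are Euclidean. Classifiers $f:\mathbb R^n\to\{1,\dots,N\}$ are Borel. The genuine distribution $\gamma$ has a finite second moment and a smooth positive density $p$. Algorithms use real arithmetic and Gaussian samples.

**Definition 1 (Data Model).** *A data model is a smooth function $V:\mathbb R^n\to\mathbb R$, accessed through queries to $\nabla V$. It has curvature at most $\Lambda$ and score error at most $\Delta$ if*
$$\sup_z\|\nabla^2V(z)\|_{\rm op}\le\Lambda,\qquad \mathbb E_\gamma\|\nabla\ln p+\nabla V\|^2\le\Delta^2 .$$

Thus $e^{-V}$ is a guess for $p$, and the expectation is the score-matching loss [12]. We do not require $e^{-V}$ to be integrable. A defender with no data model uses $V=0$, in which case the loss is the Fisher information of $\gamma$.

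**Definition 2 (Return Attack).** *Consider a randomized algorithm that receives a point $x'$ and can query $\nabla V$ and membership in a set $A$. A point $x\in A$ is* exposed *if, for some $x'\in B(x,\varepsilon)$, the algorithm outputs a point of $A\cap B(x',R)$ with probability less than $1/2$. The algorithm is an $(\varepsilon,R,\delta)$-return attack if, for every Borel set $A$, the exposed points have $\gamma$-measure at most $\delta$.*

# 3 The Return Attack

Fix $\eta\in(0,1]$ and $\delta\in(0,1/2]$, and set
$$L=\ln(e/\delta)+\varepsilon\Delta/\sqrt\delta+\varepsilon^2\Lambda .$$
Rescale lengths so that $\varepsilon=1$. Let $k\ge1/\eta$ be a large integer depending only on $\eta$, and put
$$\rho=1/k,\qquad \kappa=\tfrac12\exp(-k^{k+1}L),\qquad M=n/\kappa,\qquad F=\kappa+(1-\kappa)\mathbf 1_A .$$

We use the $k$ *horizons* $T\in\{\rho^2/L,\dots,\rho^{k+1}/L\}$. Each satisfies $\Lambda T\le LT\le\rho^2$ and $e^{-1/T}\ge2\kappa$. For a given horizon let $t_0=T/M^{c}$, where $c$ is a large absolute constant.

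Let $P_t$ be the semigroup of the diffusion
$$dX_t=-\tfrac12\nabla V(X_t)\,dt+dB_t .\tag{3.1}$$

**Definition 3 (Run).** *A run with horizon $T$ has three steps.*

1. *Simulate a path $(Y_t)_{0\le t\le T}$ of (3.1) from $Y_0=x'$.*
2. *Retrace the path from $t=T$ down to $t=t_0$, maintaining a corrected point $Z_t=Y_t+C_t$, where*
$$C_T=0,\qquad -\frac{dC_t}{dt}=\frac{(4T-2t)\,\hat w_t-C_t}{t}.\tag{3.2}$$
*Here $\hat w_t$ is an estimate of $w_t=\nabla\ln P_tF(Z_t)$.*
3. *Simulate (3.1) from $Z_{t_0}$ for time $t_0$. The run succeeds if the endpoint lies in $A\cap B(x',2+\eta)$.*

The first term of (3.2) pushes towards $A$. The second pulls the correction back to zero, which keeps the pushes made at different noise levels from accumulating.

The estimate $\hat w$ is refreshed on a grid of times and held constant in between. At a grid time $t'$, draw standard Gaussian vectors $\xi_1,\dots,\xi_J$. Simulate (3.1) from $Z_{t'}+\sqrt a\,\xi_i$ for time $t'-a$, and let $F_i$ be the value of $F$ at the endpoint. Then $\hat w$ is the projection of
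$$\frac{\sum_i\xi_iF_i}{\sqrt a\,\sum_iF_i}$$
onto the ball of radius $1/(\kappa\sqrt{t_0})$. The grid, $J$ and $a\le t_0/2$ are chosen in Lemma 1.2.

The attack performs $\lceil40/(\eta\kappa)\rceil$ runs for each horizon and outputs the endpoint of any successful run. All diffusions are simulated with Euler's scheme.

## 3.1 Comparison with Ordinary Attacks

The following folklore observation shows why the direction of the search matters.

**Statement 1.** *There is a random classifier under which any given $x$ has an adversarial example in $B(x,\varepsilon)$ with probability at least $1-e^{-n}-n2^{-n}$. Nevertheless, an attack making $Q$ queries, counting $x$ and its output, finds one at any distance with probability at most $Qn2^{-n}$.*

*Proof.* Take a Poisson process with $n$ expected points per ball of radius $\varepsilon$. Assign label 2 to the balls of radius $\varepsilon/2$ around its points, and label 1 elsewhere. Each fixed point has label 2 with probability at most $n2^{-n}$. Apply a union bound to the queries made when all answers are 1. ∎

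# 4 Complexity Analysis

We prove the following:

- The attack of Chapter 3 is a return attack and takes time $n^{O(1)}e^{O(L)}$.
- Its dependence on $\Delta$ and $\Lambda$ is optimal, however far the attack is allowed to travel.
- On noisy data and without a model, the optimal exponent is $\Theta(\varepsilon\sqrt n/\sigma)$.

## 4.1 Preliminaries

For a law $\alpha$ with finite second moment, let $\alpha_t$ be its evolution under (3.1). The measure $e^{-V}dx$ is reversible for this diffusion. If $\alpha$ has density $\phi$ with respect to that measure, put
$$H(\alpha)=\int\ln\phi\,d\alpha,\qquad I(\alpha)=\int\|\nabla\ln\phi\|^2d\alpha .$$
In particular, $I(\gamma)\le\Delta^2$. Let $W$ be the quadratic Wasserstein distance. We use five standard facts.

**(F1) Entropy dissipation [2].** For $s\le t$,
$$H(\alpha_s)-H(\alpha_t)=\tfrac12\int_s^tI(\alpha_u)\,du,\qquad I(\alpha_t)\le e^{\Lambda(t-s)}I(\alpha_s).$$

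**(F2) Evolution variational inequality [1, 3].** With $\lambda(t)=e^{-\Lambda t/2}$,
$$\lambda(T)W^2(\alpha_T,\beta)\le W^2(\alpha,\beta)+\int_0^T\lambda(t)\big(H(\beta)-H(\alpha_t)\big)dt .$$
Also, $W(\alpha_T,\beta_T)\le W(\alpha,\beta)/\lambda(T)$.

**(F3) Wang's Harnack inequality and the gradient bound [2, 17].** If $0<F\le1$, $k>1$ and $\Lambda t\le1$, then
$$-\ln P_tF(y)\le-k\ln P_tF(x)+\frac{k\,e^{\Lambda t}\|x-y\|^2}{2(k-1)t},\qquad \|\nabla P_tF\|\le t^{-1/2}.$$

**(F4) Time reversal [10].** Let $Y$ solve (3.1), let $\phi_t$ be its density with respect to $e^{-V}dx$, and put $v_t=\nabla\ln\phi_t(Y_t)$. On $[t_0,T]$, in the reversed time $\tau=T-t$ and the reversed filtration,
$$dY=\big(v-\tfrac12\nabla V(Y)\big)d\tau+d\bar B,$$
where $\bar B$ is a Brownian motion. Moreover, $v-\frac12\int\nabla^2V(Y)v\,d\tau$ is a square-integrable martingale. This last property is the derivative-flow formula for $\nabla P_t$, applied to the densities $\phi_s$.

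**(F5) Displacement.** For $t\le1$ with $\Lambda t\le1$, Grönwall's inequality gives
$$\mathbb E\|X_t-X_0\|^2\le O(t)\big(n+\mathbb E\|\nabla V(X_0)\|^2\big).$$

In the proofs, the constants in $O(\cdot)$ are absolute, and *polynomially bounded* means at most $M^{O(1)}$. This covers $L$, $k$, $1/\delta$, $1/T$ and $1/t_0$.

## 4.2 The Score Error Bounds the Cost of Returning

**Theorem 1.** *For every $\eta\in(0,1]$ there is a constant $c_\eta$ with the following property. For every $\gamma$ and every data model with score error at most $\Delta$ and curvature at most $\Lambda$, the algorithm of Chapter 3 is an $(\varepsilon,(2+\eta)\varepsilon,\delta)$-return attack. Its running time and number of queries are at most $n^{O(1)}\exp(c_\eta L)$.*

### 4.2.1 Setup

Suppose that the exposed set $S\subseteq A$ has measure greater than $\delta$. For each $x\in S$ choose a point $x'\in B(x,1)$ that exposes it. The set of such pairs is Borel. Hence $S$ is $\gamma$-measurable, and the Jankov–von Neumann theorem provides a measurable choice.

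Let $\nu$ be $\gamma$ conditioned on $S$, and let $\mu$ be the law of $x'$ when $x\sim\nu$. Then $W(\mu,\nu)\le1$.

From each chosen $x'$, every run succeeds with probability less than $\eta\kappa/40$. Otherwise the repetitions would succeed with probability at least $1-1/e$. We will contradict this for one horizon, on average over $x'\sim\mu$. Until Section 4.2.4, all diffusions are exact.

**Lemma 1.1.** *For every horizon, $H(\nu)-H(\nu_T)\le L$. Moreover, $\mathbb E_\mu\|\nabla V\|^2$ is polynomially bounded.*

*Proof.* Write $D(\alpha)=H(\alpha)-H(\alpha_T)\ge0$. By (F1), $D(\gamma)\le T\Delta^2$.

Decompose $\gamma=\pi\nu+(1-\pi)\nu'$, where $\pi=\gamma(S)$, and let $h$ be the binary entropy. The two components are mutually singular, so
$$\pi H(\nu)+(1-\pi)H(\nu')=H(\gamma)+h(\pi).$$
By convexity, $\pi H(\nu_T)+(1-\pi)H(\nu'_T)\ge H(\gamma_T)$. Subtracting gives $\pi D(\nu)\le T\Delta^2+h(\pi)$. Since $T\le1/L$ and $\Delta/\sqrt\delta\le L$,
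$$D(\nu)\le T\Delta^2/\delta+\ln(e/\delta)\le L .$$

For the second claim, integrate by parts as in [7]:
$$\Delta^2\ge\mathbb E_\gamma\big[\|\nabla V\|^2+2\langle\nabla\ln p,\nabla V\rangle\big]\ge\mathbb E_\gamma\|\nabla V\|^2-2n\Lambda .$$
Then use $\nu\le\gamma/\delta$ and $\|\nabla V(x')\|\le\|\nabla V(x)\|+\Lambda$. ∎

This lemma is the only place where the accuracy of the model is used.

**Lemma 1.2.** *One can choose $1/a$, $J$ and the number of grid times to be polynomially bounded, so that $\mathbb E\|\hat w_t-w_t\|^2\le t_0$ for all $t\in[t_0,T]$.*

*Proof.* Equation (3.2) pulls $C$ towards a vector of norm at most $4T/(\kappa\sqrt{t_0})$, so $\|C\|$ never exceeds this value. By Lemma 1.1 and (F5), both $\mathbb E\|\nabla V(Z_t)\|^2$ and $\mathbb E\|Z_t-Z_{t'}\|^2/|t-t'|$ are therefore polynomially bounded. These bounds do not depend on $a$, $J$ or the grid.

Let $t'\ge t$ be the time of the latest refresh, and assume $t'-t\le a/2$. Put $\varphi=P_{t'-a}F$ and $s=a-(t'-t)$. Let $G_s$ be convolution with $\mathcal N(0,sI)$. Duhamel's formula gives
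$$P_tF=G_s\varphi-\tfrac12\int_0^sG_{s-u}\langle\nabla V,\nabla P_u\varphi\rangle\,du .$$
By (F3), $\|\nabla P_u\varphi\|\le\sqrt{2/t_0}$. Also, $\|\nabla G_u\psi\|^2\le G_u(\psi^2)/u$ for any function $\psi$. Thus the value and gradient of $P_tF$ at $z$ differ from those of $G_s\varphi$ by at most
$$O\big(\sqrt{a/t_0}\big)\big(\|\nabla V(z)\|+\Lambda\sqrt n\big).$$

The map $(s,z)\mapsto(G_s\varphi(z),\nabla G_s\varphi(z))$ is $(n/a)^{O(1)}$-Lipschitz for $s\in[a/2,a]$. The sample means of $F_i$ and $\xi_iF_i/\sqrt a$ estimate its value at $(a,Z_{t'})$ with mean square error $O(n/(aJ))$.

Finally, all denominators are at least $\kappa$. The projection cannot increase the error, because $\|w_t\|\le1/(\kappa\sqrt{t_0})$. Choose $a$ first, and then the grid and $J$. ∎

### 4.2.2 The Attacker's Budget

Write
$$I_t=I(\mu_t)=\mathbb E\|v_t\|^2,\qquad \omega=W^2(\mu_T,\nu_T),\qquad \Phi_t=-\ln P_tF(Z_t)\ge0 .$$
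The attacker can hinder a run in two ways. It can displace the start of the reversed path, as measured by $\omega$, or it can give that path a drift $v$. Both are paid for from the same budget.

**Lemma 1.3.** *For every horizon, $\ \omega+\frac12\int_0^TtI_t\,dt\le1+O(\rho)$.*

*Proof.* Put $\bar T=\int_0^T\lambda(t)\,dt\le T$. By (F1),
$$\int_0^T\big(H(\mu_t)-H(\mu_T)\big)dt=\tfrac12\int_0^TtI_t\,dt .$$
Apply (F2) to $(\alpha,\beta)=(\mu,\nu)$, and then to $(\nu,\mu_T)$:
$$\lambda(T)\Big(W^2(\mu_T,\nu)+\tfrac12\int_0^TtI_t\,dt\Big)\le1+\bar T\big(H(\nu)-H(\mu_T)\big),$$
$$\lambda(T)\,\omega\le W^2(\mu_T,\nu)+\bar T\big(H(\mu_T)-H(\nu_T)\big).$$
Adding these inequalities cancels $H(\mu_T)$. By Lemma 1.1,
$$\lambda(T)\Big(\omega+\tfrac12\int_0^TtI_t\,dt\Big)\le1+TL+(1-\lambda(T))\,W^2(\mu_T,\nu).$$
By (F2) again, $W^2(\nu_T,\nu)\le TL/\lambda(T)$ and $\omega\le\lambda(T)^{-2}$. Hence $W(\mu_T,\nu)=O(1)$. The claim follows because $TL$ and $1-\lambda(T)$ are at most $\rho^2$. ∎

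**Lemma 1.4.** *For every horizon, $\ 2T\,\mathbb E\Phi_T\le\omega+O(\rho)$.*

*Proof.* The density $\phi$ of $\nu$ with respect to $e^{-V}dx$ vanishes outside $A$. Jensen's inequality therefore gives
$$P_T(\phi\ln\phi)-P_T\phi\,\ln P_T\phi\ \ge\ -P_T\phi\,\ln P_T\mathbf 1_A .$$
Integrating against $e^{-V}dx$ and using $F\ge\mathbf 1_A$, we obtain
$$-\int\ln P_TF\,d\nu_T\le H(\nu)-H(\nu_T)\le L .$$
Now average (F3) over an optimal coupling of $\nu_T$ and $\mu_T$. Since $Z_T=Y_T\sim\mu_T$,
$$2T\,\mathbb E\Phi_T\le2kTL+(1+O(\rho))\,\omega=\omega+O(\rho).\qquad∎$$

### 4.2.3 The Correction Stays Short

**Lemma 1.5.** *For some horizon, $\ \mathbb E\big[8T\Phi_{t_0}+\|C_{t_0}\|^2\big]\le4+O(\sqrt\rho)$.*

*Proof.* **Choice of horizon.** As $T$ ranges over the $k$ horizons, the intervals $[\rho T,T]$ have disjoint interiors, and so do the intervals $[\rho t_0,t_0]$. Apply Lemma 1.3 to the largest horizon. By averaging, some $T$ satisfies
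$$\int_{\rho T}^TtI_t\,dt+\int_{\rho t_0}^{t_0}tI_t\,dt=O(\rho).\tag{4.1}$$
Fix this $T$ and put $b_t=tv_t$. By (F1), $\mathbb E\|b_t\|^2=t^2I_t\le3\int_{\rho t}^tsI_s\,ds$. Consequently,
$$\sup_{t_0\le t\le T}\mathbb E\|b_t\|^2=O(1),\qquad\mathbb E\|b_{t_0}\|^2=O(\rho).\tag{4.2}$$

**The potential.** Let $q=(1-t/(2T))^{-1}$, so that $1\le q\le1+t/T\le2$. Define
$$\Psi(t)=\mathbb E\Big[4T\Phi_t+q\big(\tfrac12\|C_t\|^2-\langle C_t,b_t\rangle\big)\Big].$$
A dot denotes differentiation in $\tau=T-t$. Set
$$g=\frac{4T}{q}w-C,\qquad e=\frac{4T}{q}(\hat w-w),\qquad r=\tfrac12\big(\nabla V(Z)-\nabla V(Y)\big),\qquad r'=\tfrac12\nabla^2V(Y)\,b .$$
Then $\dot C=(g+e)/t$ and $\dot q=-q^2/(2T)$.

The randomness used for the estimates is independent of $Y$, so we may add it to the reversed filtration. The process $C$ is then adapted. By (F4), the drift of $b$ is $-b/t+r'$. Since $P_tF$ solves the Kolmogorov equation of (3.1), Itô's formula shows that the drift of $\Phi$ is
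$$-\langle w,\,v+r+\dot C\rangle+\tfrac12\|w\|^2 .$$
The martingale terms have mean zero, because $w$ and $C$ are bounded. Substituting $4Tw=q(g+C)$ and collecting terms gives
$$\begin{aligned}\dot\Psi=\mathbb E\Big[\ &\frac qt\big(\|b\|^2-\|g+b\|^2-\langle e,g+b\rangle\big)\\ &+\frac{q^2}{4T}\big(\tfrac12\|g+C\|^2-\|C-b\|^2+\|b\|^2\big)\\ &-q\langle g+C,r\rangle-q\langle C,r'\rangle\ \Big].\end{aligned}$$

**Bounding the derivative.** Write $y=g+b$. Since $g+C=y+(C-b)$, the second line is at most
$$\frac{q^2}{4T}\big(\|y\|^2+\|b\|^2\big)\le\frac q{2t}\|y\|^2+\frac q{2T}\|b\|^2 .$$
Since $\|r\|\le\Lambda\|C\|/2$ and $\|r'\|\le\Lambda\|b\|/2$, the third line is at most
$$\Lambda\|C\|\big(\|y\|+\|C\|+2\|b\|\big)\le\frac q{4t}\|y\|^2+3\Lambda\|C\|^2+\Lambda\|b\|^2 .$$
In the first line, use $-\langle e,y\rangle\le\|e\|^2+\|y\|^2/4$. All terms in $\|y\|^2$ now cancel. As $q(1+t/(2T))\le1+2t/T$, we obtain
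$$\dot\Psi\le\Big(1+\frac{2t}T+\Lambda T\Big)tI_t+3\Lambda\,\mathbb E\|C\|^2+\frac2t\,\mathbb E\|e\|^2 .$$

**Integrating.** By Lemma 1.2, the last term contributes at most $32T^3$. Splitting at $\rho T$ and using (4.1) gives $\int_0^T(t/T)\,tI_t\,dt=O(\rho)$.

Let $K=\sup_t\mathbb E\|C_t\|^2$, which is finite. Since $\Psi(T)=4T\,\mathbb E\Phi_T$, Lemmas 1.3 and 1.4 give, for every $t\in[t_0,T]$,
$$2\Psi(t)\le4\omega+2\int_0^TsI_s\,ds+O(\rho)+6\rho^2K\le4+O(\rho)+6\rho^2K .\tag{4.3}$$
On the other hand,
$$2\Psi(t)\ge\mathbb E\big[8T\Phi_t+\|C_t\|^2\big]-4\sqrt{K\,\mathbb E\|b_t\|^2}.\tag{4.4}$$
Taking the supremum over $t$ and using (4.2) shows that $K=O(1)$. The lemma follows from (4.2), (4.3) and (4.4) at $t=t_0$. ∎

### 4.2.4 Proof of Theorem 1

Choose $k$ so that the bound of Lemma 1.5 is at most $4+\eta/2$. By Markov's inequality, the event
$$8T\Phi_{t_0}+\|C_{t_0}\|^2\le4+\eta$$
has probability at least $\eta/10$. On this event, $\|C_{t_0}\|\le2+\eta/4$ and $P_{t_0}F(Z_{t_0})\ge e^{-1/T}\ge2\kappa$. Conditionally on it, the endpoint $z$ of the run therefore lies in $A$ with probability at least $\kappa$.

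Next,
$$\|z-x'\|\le\|C_{t_0}\|+\|Y_{t_0}-x'\|+\|z-Z_{t_0}\| .$$
By (F5) and $K=O(1)$, the last two terms have second moments at most $t_0M^{O(1)}$, with an exponent independent of $c$. For large $c$, their sum exceeds $\eta/2$ with probability at most $\eta\kappa/20$. An exact run thus succeeds with probability at least $\eta\kappa/20$.

It remains to discretize the polynomially many diffusions in a run. By Girsanov's theorem, the relative entropy of one exact path with respect to its Euler version with step $\zeta$ is at most
$$\frac{\Lambda^2}8\int\mathbb E\big\|X_s-X_{\zeta\lfloor s/\zeta\rfloor}\big\|^2ds\le\zeta M^{O(1)} .$$
By the chain rule and Pinsker's inequality, a polynomially bounded $1/\zeta$ changes the success probability by at most $\eta\kappa/40$.

The implemented run therefore succeeds with probability at least $\eta\kappa/40$, contradicting Section 4.2.1. The total cost is $M^{O(1)}\le n^{O(1)}\exp(c_\eta L)$. ∎

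### 4.2.5 Corollaries

**Corollary 1.1 (CA Has a Detection Guarantee).** *For every classifier, CA can be implemented with label queries in time $n^{O(1)}\exp(c'_\eta L)$ so that:*

- *no input that is locally robust at radius $(2+\eta)\varepsilon$ is ever flagged;*
- *for all $x$ outside a set of $\gamma$-measure $\delta$, every adversarial example in $B(x,\varepsilon)$ is flagged with probability at least $1-2^{-n}$.*

*Proof.* Assign each label independently and uniformly to one of two groups. Given $x'$, let $A$ be the set of points whose label lies in the group not containing $f(x')$. Apply Theorem 1 with $\delta/8$, and flag $x'$ if the attack succeeds. The first claim is immediate.

For each assignment, the exposed points of the two possible sets $A$ have total measure at most $\delta/4$. By Markov's inequality, every $x$ outside a set of measure $\delta$ is exposed for at most a quarter of the assignments. Half of the assignments separate $f(x)$ from $f(x')$. Hence $x'$ is flagged with probability at least $1/8$. Repeat $6n$ times. ∎

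**Corollary 1.2 (Noisy Data Need No Model).** *Let $\gamma$ be any distribution convolved with $\mathcal N(0,\sigma^2I)$. With $V=0$, Theorem 1 and Corollary 1.1 hold for*
$$L=\ln(e/\delta)+\varepsilon\sqrt n/\sigma .$$

*Proof.* The algorithm and its exposed set do not depend on $\gamma$. By conditioning on the noiseless point, it suffices to treat $\gamma=\mathcal N(x_0,\sigma^2I)$.

Only Lemma 1.1 needs a new proof. Brownian motion increases $\mathbb E\|x-x_0\|^2$ by $nT$ in time $T$. Therefore, with $\varepsilon=1$,
$$H(\nu)-H(\nu_T)=\mathrm{KL}(\nu\|\gamma)-\mathrm{KL}(\nu_T\|\gamma)+\frac{nT}{2\sigma^2}\le\ln\frac1\delta+\frac n{2\sigma^2L}\le L .\qquad∎$$

## 4.3 Both Terms of the Exponent Are Necessary

We count the output of an attack as one of its $Q$ queries.

**Theorem 2.** *Let $\delta\le1/10$ and $R\le\infty$. Suppose that an algorithm is an $(\varepsilon,R,\delta)$-return attack for all pairs $(\gamma,V)$ with score error at most $\Delta$ and curvature at most $\Lambda$. Then, for an absolute constant $c_0>0$,*
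$$Q\ge c_0\exp\Big(c_0\min\big\{n,\ \varepsilon\Delta/\sqrt\delta+\varepsilon^2\Lambda\big\}\Big).$$

We use three elementary observations.

- **(a)** Suppose that $x\sim\alpha$, that $x'\in B(x,\varepsilon)$, and that the attack finds a point of $A$ with average probability at most $1/8$. By Markov's inequality, all points of $A$ outside a set of $\alpha$-measure $1/4$ are exposed.
- **(b)** Let $x'=x_0+y$, where $y$ has a fixed law and $x_0$ is an independent isotropic Gaussian whose variance tends to infinity. Then the total variation distance from $(x',y)$ to an independent pair tends to zero.
- **(c)** If $u$ is a uniform unit vector, then $\Pr(u_1\ge s)\le e^{-ns^2/2}$ for $s\ge0$ [4].

**Lemma 2.1.** *If $m=\min\{n,\lfloor\varepsilon\Delta/(20\sqrt\delta)\rfloor\}\ge1$, then $Q>4^m/10$.*

*Proof.* Take $V=0$, $s=\varepsilon/(8\sqrt m)$ and $x_0\in\mathbb R^m$. Put
$$\alpha=\mathcal N(x_0,s^2I_m)\otimes\mathcal N(0,\Gamma^2I_{n-m}),\qquad\gamma=4\delta\,\alpha+(1-4\delta)\,\mathcal N(0,\Gamma^2I_n).$$
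By convexity, the Fisher information of $\gamma$ is at most $4\delta m/s^2+n/\Gamma^2$. This is at most $\Delta^2$ for large $\Gamma$. The set $A=B(x_0,\varepsilon/4)\times\mathbb R^{n-m}$ has $\alpha(A)\ge3/4$.

Draw $x_0$ as in (b) and $x\sim\alpha$. Obtain $x'$ by adding a uniform vector of the $m$-dimensional ball of radius $\varepsilon$ to the first $m$ coordinates.

Consider the queries made when all membership answers are negative. By (b) and a comparison of volumes, each lies in $A$ with probability at most $4^{-m}+o(1)$. If $Q\le4^m/10$, some $x_0$ gives an average success probability of at most $1/8$. By (a), the exposed points then have $\alpha$-measure at least $1/2$. Their $\gamma$-measure is at least $2\delta$, a contradiction. ∎

The next construction hides a second mode, as in the sampling lower bounds of [11].

**Lemma 2.2.** *There are absolute constants $c_1,s_0$ such that, if $s^2=\min\{n,\varepsilon^2\Lambda/c_1\}\ge s_0^2$, then $Q>e^{s^2/128}/10$.*

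*Proof.* Rescale lengths so that $\varepsilon=s$. Then $\Lambda\ge c_1$. Fix two smooth functions:

- $\psi$, supported on $[1/2,2]$, with $0\le\psi(y)\le(y-1/2)_+$ and equality on the right for $y\in[3/4,3/2]$;
- $\chi$, with values in $[0,1]$, equal to 1 on $[0,3]$ and to 0 on $[4,\infty)$.

For a unit vector $u$, let $\gamma\propto e^{-V}$, where
$$V(z)=\tfrac12\|z\|^2-s^2\,\psi\big(\langle u,z\rangle/s\big)\,\chi\big(\|z\|/\sqrt n\big).$$
The score error is zero. The Hessian has norm $O(1+s/\sqrt n+s^2/n)$, which is at most $c_1$ for a suitable $c_1$. Define
$$A=\{z:\ 3s/4\le\langle u,z\rangle\le3s/2,\ \|z\|\le3\sqrt n\},\qquad\alpha=\mathcal N(su,I).$$

On $A$ we have $V(z)=\|z-su\|^2/2$. Everywhere, $V(z)\ge\min\{\|z\|^2,\|z-su\|^2\}/2$. Thus $\gamma\ge\alpha/2$ on $A$. For large $s_0$, we also have $\alpha(A)\ge3/4$.

Draw $u$ uniformly and $x\sim\alpha$, and put $x'=x-su$. This point is independent of $u$. Outside the region $\{\langle u,z\rangle\ge s/2,\ \|z\|\le4\sqrt n\}$, membership answers are negative and $\nabla V(z)=z$. Until a query enters this region, the attack therefore follows a sequence that is independent of $u$.

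By (c), that sequence meets the region with probability at most $Qe^{-s^2/128}$. If this is at most $1/10$, then (a) gives an exposed set of $\gamma$-measure at least $1/4$ for some $u$, a contradiction. ∎

Theorem 2 follows by applying the lemma for the larger of the two terms. If its hypothesis fails, the exponent is bounded by an absolute constant and $Q\ge1$ suffices. ∎

## 4.4 Without a Model, the Exponent $\varepsilon\sqrt n/\sigma$ Is Necessary

**Theorem 3.** *There is an absolute constant $c_2>0$ with the following property. Let $n\ge2$, $\sigma/\sqrt n\le\varepsilon\le\sigma\sqrt n$ and $\delta\le c_2/\sqrt n$. If an algorithm with $V=0$ is an $(\varepsilon,\infty,\delta)$-return attack for every $\mathcal N(x_0,\sigma^2I)$, then*
$$Q>\tfrac1{10}\exp\big(\varepsilon\sqrt n/(8\sigma)\big).$$

*Proof.* Take $\sigma=1$ and $A=B(x_0,\sqrt n)$. Let $\alpha$ be the Gaussian conditioned on the shell $\sqrt n-\varepsilon/2\le\|x-x_0\|\le\sqrt n$. The density of $\|x-x_0\|$ is bounded below by an absolute constant on $[\sqrt n-1/2,\sqrt n]$. Hence the shell has probability $\Omega(\min\{\varepsilon,1\})$, which is $\Omega(1/\sqrt n)$.

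Draw $x_0$ as in (b) and $x\sim\alpha$. Obtain $x'$ by moving $x$ radially outwards by $\varepsilon$. Then $\ell=\|x'-x_0\|$ lies in $[\sqrt n+\varepsilon/2,\,2\sqrt n]$.

A point $z$ can lie in $A$ only if the angle between $z-x'$ and $x_0-x'$ has cosine at least $\sqrt{1-n/\ell^2}$. Moreover,
$$1-n/\ell^2\ge1-\sqrt n/\ell\ge\varepsilon/(4\sqrt n).$$
By (b) and (c), each query made when all answers are negative lies in $A$ with probability at most $e^{-\varepsilon\sqrt n/8}+o(1)$.

If the claimed bound fails, (a) shows that three quarters of the shell are exposed for some $x_0$. For small $c_2$, their measure exceeds $\delta$. ∎

# 5 Conclusion

We showed that the Data Asymmetry has a precise cost for Counter-Attack. The score error of the defender's model enters the exponent of the query complexity linearly, and an attacker cannot make that error more expensive by choosing its input.

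In particular, take $\delta=1/n$ and arbitrary data with noise level $\sigma$. A polynomial-time black-box CA that follows Guideline 1 can guarantee detection up to radius $\Theta(\sigma\log n/\sqrt n)$, and no further. When an exact model of curvature $1/\sigma^2$ is available, the radius grows to order $\sigma\sqrt{\log n}$.

Our results concern the Euclidean norm, and the constant $c_\eta$ is too large for the algorithm to be practical as stated. The lower bounds match the exponents up to constant factors, but they do not show that the distance factor 2 is necessary. That question and the $L_\infty$ case are not settled here.
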